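\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\PD}{\textnormal{\textsc{Pod-Deployability}}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\slot}{\mathsf{slot}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\blank}{{\sqcup}}

\title{Pod-Deployability in Kubernetes is PSPACE-Complete:\\
One Direct Proof for Affinity with Anti-Affinity\\ or with One Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kubernetes places pods on nodes subject to resource capacities and to affinity
and anti-affinity rules. The \emph{pod-deployability} problem asks whether
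deployments and deletions can ever bring a pod of a given type onto a given
node. In their model of the scheduler, Giallorenzo, Mauro, and Zavattaro proved
the problem $\PSPACE$-complete in two fragments: affinity with anti-affinity,
and affinity with one scalar capacity. Their lower bounds rest on the hardness
of 1-safe Petri nets and of black pebbling, respectively.

We prove both theorems with one construction that starts from the definition of
$\PSPACE$ and uses no earlier hardness result. A single node stores a sliding
window of $k$ symbols of a Turing machine computation. Affinity computes the
next symbol. Anti-affinity or capacity is needed only to keep more than $k$ pods
from running at once.
\end{abstract}

\section{Introduction}

Kubernetes runs containerized applications on a cluster. The machines of the
cluster are its \emph{nodes}, and the units of work placed on them are
\emph{pods}. A node may receive a pod only if it has enough free resources and
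the pod's placement rules are met. An \emph{affinity} rule demands that a pod
with a certain label is already running nearby, and an \emph{anti-affinity} rule
demands that none is. These rules are checked only on placement, so a pod can
stay after the pods that admitted it are gone.

An operator who wants to keep a sensitive workload off an untrusted node must
therefore consider whole sequences of deployments and deletions. Giallorenzo,
Mauro, and Zavattaro~\cite{GMZ} formalized this question as
\emph{pod-deployability} and proved it $\PSPACE$-complete in two fragments. One
proof simulates 1-safe Petri nets with a four-phase protocol, and has to account
for interrupted phases and lost tokens. The other is a short translation of
black pebbling, whose difficulty lies in the theorem of Gilbert, Lengauer, and
Tarjan~\cite{GLT}.

\medskip\noindent
\textbf{Contributions.}
We give a single, simpler proof of these two results
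\cite[Theorems~6 and~7]{GMZ}, in the same model.
\begin{enumerate}
\item With affinity and anti-affinity, and without capacities, we obtain
$\PSPACE$-hardness on one node directly from Turing machines. The encoding has
one family of pod types and no control pods, and its soundness is one short
induction (Section~\ref{sec:anti}).
\item With affinity and one scalar capacity, the same types and the same
induction give $\PSPACE$-hardness on one node with unit requests. The pebbling
theorem is no longer needed (Section~\ref{sec:capacity}).
\end{enumerate}
The only result we cite without proof is Savitch's theorem, for the upper bound.

\medskip\noindent
\textbf{Structure of the paper.}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:problem} defines the
problem and gives an upper bound that covers both fragments.
Sections~\ref{sec:anti} and~\ref{sec:capacity} present the encoding and the two
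theorems, and Section~\ref{sec:related} compares them with earlier work.
Appendix~\ref{app:correct} proves the encoding correct.
Appendix~\ref{app:empty}, on which neither theorem depends, shows that the
cluster may also start empty.

\section{Kubernetes Scheduling, Formally}\label{sec:model}

We use the model of~\cite{GMZ}. We leave out its topology-spread constraints,
which occur in neither fragment.

\subsection{Pods, Nodes, and Constraints}

An instance lists finite sets $\mathcal T$ of pod types, $\mathcal N$ of nodes,
and $\mathcal R$ of resources. Types and nodes carry labels of the form
$\mathit{key}=\mathit{value}$. A type $t$ has a request
$\res(t)\in\mathbb N^{\mathcal R}$, and a node $n$ has a capacity
$C(n)\in\mathbb N^{\mathcal R}$. The instance is \emph{capacity-bounded} if
every type has a nonzero request. A \emph{configuration}
$\sigma:\mathcal T\times\mathcal N\to\mathbb N$ counts the running pods of each
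type on each node.

Each type has a set of required affinity terms and a set of required
anti-affinity terms. A \emph{term} $(s,\tau)$ consists of a \emph{selector} $s$,
which is a condition on pod labels, and a node-label key $\tau$. A
\emph{witness} of the term at $n$ is a running pod that satisfies $s$ and whose
node agrees with $n$ on $\tau$. A predicate $\mathsf{StaticOK}(t,n)$ gathers the
checks that do not depend on the configuration. Selectors and static checks can
be evaluated in polynomial time.

\subsection{Feasibility and Transitions}

\begin{definition}[Feasible deployment]\label{def:feasible}
Type $t$ is \emph{feasible} on $n$ in $\sigma$ if
\begin{enumerate}
\item $\mathsf{StaticOK}(t,n)$ holds and
$\res(t)+\sum_{u\in\mathcal T}\sigma(u,n)\,\res(u)\le C(n)$;
\item no anti-affinity term of $t$ has a witness at $n$; and
\item every affinity term of $t$ has a witness at $n$, except that a term is
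waived when $t$ satisfies its selector and no running pod does.
\end{enumerate}
\end{definition}

A transition $\sigma\to\sigma'$ either \emph{deploys} one pod on a node where
its type is feasible, or \emph{deletes} any one running pod.

Our encodings have one node and true static checks. We then treat a
configuration as a multiset of types, and write a term as the single label that
its selector tests. No type will satisfy one of its own affinity terms, so the
waiver will never apply.

\section{Pod-Deployability}\label{sec:problem}

\begin{definition}[Pod-deployability]
Given an instance with an initial configuration $\sigma_0$, a type $t_\star$,
and a node $n_\star$, \PD{} asks whether $\sigma_0\to^*\sigma$ for some $\sigma$
with $\sigma(t_\star,n_\star)\ge1$.
\end{definition}

For the upper bound, we observe that the support abstraction of~\cite{GMZ} works
with or without capacities. Let $\bar\sigma=\min(\sigma,1)$, coordinatewise. The
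configurations $\sigma$ and $\bar\sigma$ pass the same affinity and
anti-affinity tests, and $\bar\sigma$ uses no more resources. Hence
$\sigma\to\sigma'$ implies $\bar\sigma=\bar\sigma'$ or
$\bar\sigma\to\bar\sigma'$. Also $\sigma_0\to^*\bar\sigma_0$, by deletions. The
target is therefore deployable exactly when it can be covered from
$\bar\sigma_0$ through $0/1$-valued configurations. Such a path can be guessed
and checked one step at a time in polynomial space, and
$\mathsf{NPSPACE}=\PSPACE$ by Savitch's theorem~\cite{Savitch}.

\begin{theorem}[Polynomial-space upper bound]\label{thm:upper}
Without topology-spread constraints, \PD{} belongs to $\PSPACE$.
\end{theorem}

\section{PSPACE with Affinity and Anti-Affinity}\label{sec:anti}

In this section all requests are zero, so capacity plays no role. We write a
computation as a sequence in which each symbol is determined by three earlier
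ones, and let the node generate that sequence.

\medskip\noindent
\textbf{Machine histories.}
Fix $L\in\PSPACE$ and a deterministic one-tape machine for $L$, with states $Q$,
tape alphabet $\Gamma$, blank $\blank$, and transition function
$\delta:Q\times\Gamma\to Q\times\Gamma\times\{-1,0,1\}$. On input $x$, its head
stays within cells $1,\dots,S$, where $S\ge|x|+2$ is a polynomial in $|x|$. We
make the usual normalizations. If $x\in L$, the machine erases its tape and
halts on cell~$1$ in state $q_+$. Otherwise it never enters $q_+$. A halted
machine keeps taking steps that change nothing.

Let $K_r$ be the contents of the $S$ cells after $r$ steps, with the scanned
symbol $\gamma$ replaced by $(q,\gamma)$ for the current state $q$. The
\emph{history} is the infinite word
\[
h_0h_1h_2\cdots=\#K_0\#K_1\#K_2\cdots
\]
over $\Delta=\Gamma\cup(Q\times\Gamma)\cup\{\#\}$. In one step, a symbol $b$
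with left neighbour $a$ and right neighbour $c$ becomes $f(a,b,c)$, where
$f:\Delta^3\to\Delta$ is defined as follows.
\begin{itemize}
\item If $b=(q,\gamma)$ and $\delta(q,\gamma)=(q',\gamma',d)$, the value is
$(q',\gamma')$ for $d=0$ and $\gamma'$ for $d\ne0$.
\item If $b\in\Gamma$, and $a$ is a head moving right or, failing that, $c$ is a
head moving left, the value is $(q',b)$, where $q'$ is the new state of that
head.
\item In all other cases the value is $b$.
\end{itemize}
Put $w=S+2$. The symbol $S+1$ places after $h_{j+1}$ describes the same cell, or
separator, one step later. Thus
\begin{equation}\label{eq:rec}
h_{j+w}=f(h_j,h_{j+1},h_{j+2})\qquad(j\ge0).
\end{equation}

\medskip\noindent
\textbf{Encoding.}
Let $k=w+1$. \emph{Positions} are integers modulo $2k$. There is one node, and
one type $P(i,a,b,c)$ for each position $i$ and all $a,b,c\in\Delta$:
\[
\begin{array}{ll}
\text{labels:}
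 & \pos=i,\quad \val=(i,f(a,b,c)),\quad \slot=i\bmod k;\\[3pt]
\text{affinity:}
 & \pos=i-w,\quad \pos=i-w+1,\quad\dots,\quad \pos=i-1,\\
 & \val=(i-w,a),\quad \val=(i-w+1,b),\quad \val=(i-w+2,c);\\[3pt]
\text{anti-affinity:}
 & \slot=i\bmod k.
\end{array}
\]
For $j\ge0$, define the type $p_j$ and the \emph{window} $W_j$ by
\[
p_j=P(j,h_j,h_{j+1},h_{j+2}),\qquad W_j=\{p_j,\dots,p_{j+w}\}.
\]
A window has one pod in each of the $k$ slots. The initial configuration is
$W_0$, and the target is
\[
t_\star=P\bigl(0,\#,(q_+,\blank),\blank\bigr).
\]

Anti-affinity keeps each slot to at most one pod, and it never blocks a pod
whose slot is free. We use it only through two consequences.
\begin{description}
\item[(Bound)] No reachable configuration has more than $k$ pods.
\item[(Room)] If fewer than $k$ pods are running and none has the slot of $t$,
then $t$ is feasible whenever its affinity terms have witnesses.
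\end{description}

The idea is that a deployment needs $k-1$ distinct witnesses, while at most $k$
pods fit. The witnesses are therefore everything on the node, and no stale pod
can be saved for later. After the oldest pod of a window is deleted, the only
possible deployment advances the window. After the newest is deleted, the only
possible deployment restores it. Any other deletion ends all deployments. So the
types that can ever run are exactly $p_0,p_1,\dots$, and $t_\star$ is among them
exactly when $x\in L$. Theorem~\ref{thm:correct} proves this from (Bound) and
(Room).

There are $2k|\Delta|^3$ types with $O(k)$ terms each. The window $W_0$ depends
only on $h_0\cdots h_{w-1}=\#K_0\#$ and three more symbols given
by~\eqref{eq:rec}. The instance is thus computable from $x$ in polynomial time.
Since $L$ was arbitrary, Theorems~\ref{thm:upper} and~\ref{thm:correct} give the
first result.

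\begin{theorem}[Affinity with anti-affinity]\label{thm:anti}
On instances constrained only by required inter-pod affinity and anti-affinity,
\PD{} is $\PSPACE$-complete. It is $\PSPACE$-hard even with a single node.
\end{theorem}

\section{PSPACE with Affinity and One Capacity}\label{sec:capacity}

Anti-affinity served only to limit the number of pods, which a capacity does as
well.

\medskip\noindent
\textbf{Encoding.}
Take the instance of Section~\ref{sec:anti} and drop its anti-affinity terms.
Give the node one resource of capacity $k$, and let every type request one unit.
The instance is capacity-bounded and $W_0$ fits on the node. Both (Bound) and
(Room) are immediate, so Theorems~\ref{thm:upper} and~\ref{thm:correct} apply
again.

\begin{theorem}[Affinity with one capacity]\label{thm:capacity}
On capacity-bounded instances constrained only by their capacities and by
required inter-pod affinity, \PD{} is $\PSPACE$-complete. It is $\PSPACE$-hard
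even with a single node, a single resource, and unit requests.
\end{theorem}

\section{Related Work and Conclusion}\label{sec:related}

The closest work is that of Giallorenzo, Mauro, and Zavattaro~\cite{GMZ}. The
model, the statements of Theorems~\ref{thm:anti} and~\ref{thm:capacity}, and the
support abstraction are theirs. They also keep a shared label unique by making
its carriers anti-affine to it, as we do for slots. Their further results, a
polynomial algorithm without affinity and an upper bound that allows topology
spread, are not revisited here. Earlier, De Palma et al.~\cite{DePalma} proved
$\PSPACE$-completeness for a serverless scheduling language with affinity and
anti-affinity. They reduce from propositional planning~\cite{Bylander}, with
separate functions for conditions, operators, initialization, and the goal.

Each of these lower bounds passes through an intermediate complete problem. For
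Theorem~\ref{thm:anti}, we dispense with the hardness of 1-safe
nets~\cite{CEP}, and with the firing protocol, the decomposition of executions,
and the lifting of token losses in~\cite{GMZ}. For Theorem~\ref{thm:capacity},
we dispense with the hardness of black pebbling. Gilbert, Lengauer, and
Tarjan~\cite{GLT} proved that result with gadgets for quantified Boolean
formulas, adapting Lingas's proof for AND/OR graphs~\cite{Lingas}.

We can avoid such gadgets because affinity is more liberal than pebbling a DAG:
several types may share a label, and dependencies may be cyclic. In particular,
we do not reprove the pebbling theorem. The pebbling instances of~\cite{GMZ}
have acyclic dependencies and selectors that match one type each. The theorem
stated there requires neither property, and our instances have neither. The
reductions of~\cite{GMZ} were also verified in Lean, whereas ours has not been
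mechanized.

Our ingredients are classical. Writing a computation as one word governed by a
three-symbol rule is the technique of Stockmeyer and Meyer~\cite{SM,Stockmeyer}.
Fixing a whole configuration by a move that exhausts the space budget is
familiar from pebbling~\cite{GLT}. Numbering items modulo twice the window size
is standard in sliding-window communication protocols. What we add is their
combination into one encoding for both fragments.

\medskip\noindent
\textbf{Conclusion.}
The two hardness theorems for pod-deployability have a common explanation.
Affinity can generate a polynomial-space computation once the number of running
pods is suitably bounded, and either anti-affinity or a capacity supplies the
bound.

\begin{thebibliography}{9}
\bibitem{Bylander}
T.~Bylander.
The computational complexity of propositional STRIPS planning.
\emph{Artificial Intelligence}, 69:165--204, 1994.

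\bibitem{CEP}
A.~Cheng, J.~Esparza, and J.~Palsberg.
Complexity results for 1-safe nets.
\emph{Theoretical Computer Science}, 147:117--136, 1995.

\bibitem{DePalma}
G.~De~Palma, S.~Giallorenzo, J.~Mauro, M.~Trentin, and G.~Zavattaro.
On the complexity of reachability properties in serverless function scheduling.
arXiv:2407.14159, 2024.

\bibitem{GMZ}
S.~Giallorenzo, J.~Mauro, and G.~Zavattaro.
Pod-deployability in Kubernetes with inter-pod affinity constraints is
PSPACE-complete. arXiv:2608.19822, 2026.

\bibitem{GLT}
J.~R. Gilbert, T.~Lengauer, and R.~E. Tarjan.
The pebbling problem is complete in polynomial space.
In \emph{Proc.\ 11th STOC}, pages 237--248, 1979.

\bibitem{Lingas}
A.~Lingas.
A PSPACE complete problem related to a pebble game.
In \emph{Proc.\ 5th ICALP}, LNCS 62, pages 300--321, 1978.

\bibitem{Savitch}
W.~J. Savitch.
Relationships between nondeterministic and deterministic tape complexities.
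\emph{Journal of Computer and System Sciences}, 4:177--192, 1970.

\bibitem{Stockmeyer}
L.~J. Stockmeyer.
\emph{The Complexity of Decision Problems in Automata Theory and Logic}.
PhD thesis, MIT, 1974.

\bibitem{SM}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time.
In \emph{Proc.\ 5th STOC}, pages 1--9, 1973.
\end{thebibliography}

\appendix

\section{The Encoding of Machine Histories}\label{app:correct}

This appendix treats the instances of Sections~\ref{sec:anti}
and~\ref{sec:capacity} together. By~\eqref{eq:rec}, the type $p_j$ carries
$\pos=j$ and $\val=(j,h_{j+w})$. Reading off the affinity terms gives, for every
$m\ge0$:
\begin{description}
\item[(Next)] In the configuration $\{p_m,\dots,p_{m+w-1}\}$, all affinity terms
of $P(m+w,a,b,c)$ have witnesses if and only if
$(a,b,c)=(h_{m+w},h_{m+w+1},h_{m+w+2})$, that is, if and only if this type is
$p_{m+w}$.
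\end{description}

\begin{lemma}[Completeness]\label{lem:complete}
Every window is reachable from $W_0$.
\end{lemma}

\begin{proof}
Delete $p_j$ from $W_j$. This leaves $k-1$ pods and frees the slot of
$p_{j+k}$. By (Next) with $m=j+1$ and by (Room), we can deploy $p_{j+k}$, which
gives $W_{j+1}$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
Every configuration reachable from $W_0$ is contained, as a multiset, in a
window.
\end{lemma}

\begin{proof}
The claim holds for $W_0$, and deletions preserve it. Suppose that
$t=P(i,a,b,c)$ is deployed in a reachable configuration $\sigma\subseteq W_j$.
By affinity, $\sigma$ has a pod at each of the $w=k-1$ distinct positions
$i-w,\dots,i-1$. By (Bound), applied after the deployment, it has no other pod.

The pod at position $i-w$ is some $p_m$ with $j\le m\le j+w$. So the positions
in $\sigma$ are $m,\dots,m+w-1$, and $i\equiv m+w\pmod{2k}$. If $m\ge j+2$,
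these positions include $j+k$, which differs modulo $2k$ from all the positions
$j,\dots,j+k-1$ of $W_j$. Hence $m\in\{j,j+1\}$ and
$\sigma=\{p_m,\dots,p_{m+w-1}\}$. By (Next), $t=p_{m+w}$, so the new
configuration is $W_m$.
\end{proof}

\begin{theorem}[Correctness of the encoding]\label{thm:correct}
In the instances of Sections~\ref{sec:anti} and~\ref{sec:capacity}, the target
$t_\star$ is deployable if and only if $x\in L$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, the target is deployable
exactly when $t_\star=p_j$ for some $j$. In that case $h_{j+1}=(q_+,\blank)$, so
$x\in L$. Conversely, if $x\in L$, then $K_r=(q_+,\blank)\blank\cdots\blank$ for
all large $r$. Choose such an $r$ divisible by $2k$, and let $j=r(S+1)$. Then
$j\equiv0\pmod{2k}$ and the block $\#K_r$ starts at $h_j$, so $p_j=t_\star$.
\end{proof}

This completes the proofs of Theorems~\ref{thm:anti} and~\ref{thm:capacity}.

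\section{The Encoding from the Empty Configuration}\label{app:empty}

The initial configuration is part of the input to \PD{}, and we used it to
supply $W_0$. The node can also load the first window itself.

\begin{theorem}[Empty start]
The lower bounds of Theorems~\ref{thm:anti} and~\ref{thm:capacity} hold, under
the same restrictions, when the initial configuration is empty.
\end{theorem}

\begin{proof}
Add types $u_j$ for $-w\le j<w$, with labels $\id=j$ and $\slot=j\bmod k$. Like
the other types, each is anti-affine to its own slot in the first instance and
requests one unit in the second. For $j<0$, the type $u_j$ is a \emph{filler},
with no further labels and no affinity terms. For $j\ge0$, it also carries the
$\pos$ and $\val$ labels of $p_j$, and it has the affinity terms
$\id=j-w,\dots,\id=j-1$. Starting from the empty configuration, (Bound) and
(Room) hold as before.

Let $p'_j=u_j$ for $-w\le j<w$ and $p'_j=p_j$ for $j\ge w$, and let
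$W'_j=\{p'_j,\dots,p'_{j+w}\}$. Then (Next) holds for the $p'_j$ whenever
$m\ge0$. Deploying the fillers and then $u_0$ reaches $W'_{-w}$. Each $W'_j$
reaches $W'_{j+1}$ as in Lemma~\ref{lem:complete}: the witnesses come from the
$\id$ labels if $j+1<0$, and from (Next) otherwise.

Conversely, we show that the non-filler pods of every reachable configuration
are contained in some $W'_j$ with $j\ge0$. This is true initially, and it is
preserved by deletions and by deployments of fillers. Any other deployment needs
$w$ distinct witnesses, which by (Bound) are all the running pods. If it deploys
$u_j$, the non-fillers become $u_0,\dots,u_j$, which lie in $W'_0$. If it
deploys a type $P(i,a,b,c)$, every witness carries $\pos$, so no filler is
running. The proof of Lemma~\ref{lem:sound} then shows that the result is a
window $W'_m$ with $m\ge0$.

The original types that can run are therefore exactly the $p_j$ with $j\ge w$.
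The proof of Theorem~\ref{thm:correct} now applies, since the index $j$ chosen
there can be arbitrarily large.
\end{proof}

\end{document}
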